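# An Exact Criterion for Strong Stationarity in Cardinality-Constrained Optimization under a Generic Nondegeneracy Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimizers of the continuous reformulation of a cardinality-constrained problem are strongly stationary under a Guignard-type constraint qualification. At points where the leading forms of the constraints are nondegenerate, we show that this qualification holds for all values of the auxiliary variable if and only if finitely many directions pass a sign test. Given arbitrary affine constraints and sufficiently smooth constraints built on prescribed monomials, every feasible point is nondegenerate for almost all coefficients of these monomials. For polynomial systems with all coefficients free, a condition on the exponents decides between two cases: strong stationarity is necessary in the reformulation for almost all coefficients, or it fails on an open set of coefficients. For sparse matrices with at most three orthonormal columns, strong stationarity is always necessary. With four columns it can fail.

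**Key Words:** Cardinality constraints, Guignard constraint qualification, strong stationarity, elementary directions, sparse polynomial systems, orthogonality constraints.

## 1 Introduction

We study the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X,\ \|x\|_0\le\kappa, \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$, the integer $\kappa$ satisfies $1\le\kappa<n$, and

$$X:=\{x\in\mathbb R^n\mid c_j(x)\le0\ (j\in I),\ c_j(x)=0\ (j\in E)\}. \tag{2}$$

The index sets are finite and all functions are of class $C^1$. Burdakov, Kanzow, and Schwartz [2] replaced (1) by the smooth program

$$\min_{x,y}\ f(x)\quad\text{s.t.}\quad x\in X,\quad e^\top y\ge n-\kappa,\quad 0\le y\le e,\quad x_ky_k=0\ (k=1,\dots,n). \tag{3}$$

Červinka, Kanzow, and Schwartz [3] proved that a local minimizer of (3) is strongly stationary (S-stationary) under a Guignard-type condition called CC-GCQ. They verified CC-GCQ for affine constraints and under a constant positive linear dependence condition, CC-CPLD. Both verifications pass through an Abadie-type condition, CC-ACQ.

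A shorter proof for the affine case appears in [10]. Treating (1) as a disjunctive program leads to optimality conditions under linear independence or Mangasarian–Fromovitz assumptions [13, 15]. Xiao and Ye [21] require only relaxed CPLD or, more generally, a local error bound, and Pan et al. [14] obtain exact penalization under pseudonormality. The sequential qualification of [8] addresses the weaker notion of M-stationarity. Lämmel and Shikhman [11] showed that the linear independence condition CC-LICQ is generic under unrestricted perturbations of the data.

Nonlinear constraints that vanish on coordinate subspaces can escape these results on S-stationarity. Two orthonormal vectors already violate CC-ACQ, the error bound, and pseudonormality (Example 5.2). Unrestricted perturbations do not help, since they destroy the vanishing pattern.

For fixed $y$, CC-GCQ cannot be replaced by a weaker assumption on the constraints (Proposition 3.1). We therefore sharpen the result of [3] by determining when it holds. Our results are the following.

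- At a nondegenerate point $x^*$ (Definition 3.4), S-stationarity is necessary for all $f$ and $y$ if and only if a finite sign test is passed (Theorem 4.1). The test can be passed where CC-ACQ and the error bound fail.
- Fix any affine constraints, and write the others as sums of prescribed monomials with $C^\kappa$ coefficient functions. After almost every constant shift of these functions, all feasible points are nondegenerate (Theorem 3.6).
- For polynomial constraints with prescribed monomials and free coefficients, we characterize by their exponents the families in which S-stationarity is necessary in (3) for almost all coefficients (Theorem 4.5).
- For matrices with $r\le3$ orthonormal columns, every local minimizer of (3) is S-stationary. For each $r\ge4$ there are counterexamples (Theorem 5.1).

Several tools are borrowed. Elementary directions adapt Rockafellar's elementary vectors [16]. Nondegeneracy of leading forms is modeled on Khovanskii's condition [9], and dividing out a power of the step length is familiar from 2-regularity [1]. The use of Sard's theorem follows [20]. Generic polynomial programs with prescribed monomials are studied in [12], where smooth critical points are counted. Guignard's condition in generic parameter families, without a prescribed vanishing pattern, is examined in [7].

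Section 2 collects known material. Section 3 develops the test, and Section 4 contains the main results. Section 5 treats orthogonality constraints and compares our assumptions with earlier ones.

Notation: For $S\subseteq\{1,\dots,n\}$, we write $\mathbb R^S$ for the subspace of vectors supported in $S$ and $x_S$ for the projection of $x$ onto it. The all-ones vector is $e$, and $e_k$ is a unit vector. For $\alpha\in\mathbb N_0^n$, put $x^\alpha=\prod_kx_k^{\alpha_k}$ and $|\alpha|=\sum_k\alpha_k$. A number $s$ is *admissible for $j$* if $j\in I$ and $s\le0$, or if $j\in E$ and $s=0$.

## 2 Preliminaries

This section fixes the terminology and states the results that we use without proof.

For a feasible point $x^*$ of (1), we write

$$T:=\operatorname{supp}x^*,\qquad A:=\{j\in I\cup E\mid c_j(x^*)=0\}.$$

Let $Z$ be the feasible set of (3). Denote its Bouligand tangent cone and its standard linearization cone at $(x^*,y^*)\in Z$ by $\mathcal T_Z$ and $\mathcal L_Z$, and put

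$$\mathcal L_Z^{CC}:=\{(d,v)\in\mathcal L_Z\mid d_kv_k=0\text{ whenever }x_k^*=y_k^*=0\}.$$

Following [3], *CC-ACQ* means $\mathcal T_Z=\mathcal L_Z^{CC}$, and *CC-GCQ* means that these two cones have the same polar. *CC-LICQ* and *CC-CPLD* are the usual LICQ and CPLD at $x^*$ for the system $x\in X$, $x_k=0$ $(k\notin T)$.

**Definition 2.1** *A point $(x^*,y^*)\in Z$ is* S-stationary *if there are $\lambda_j$ $(j\in A)$, nonnegative for $j\in I$, such that*

$$\partial_kf(x^*)+\sum_{j\in A}\lambda_j\partial_kc_j(x^*)=0$$

*for all $k$ with $y_k^*=0$. It is* M-stationary *if these equations are required only for $k\in T$.*

**Theorem 2.2** ([3, Theorems 3.7, 3.12, 4.2 and Corollary 3.9]) *At a point of $Z$, CC-GCQ is equivalent to $\mathcal T_Z^\circ=\mathcal L_Z^\circ$. It holds if all $c_j$ are affine or if CC-CPLD holds. A local minimizer of (3) satisfying CC-GCQ is S-stationary.*

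We also need three classical facts.

**Lemma 2.3**

(a) ([17, Theorem 6.11], going back to [6]) *If $v$ is polar to the tangent cone of a set at $x^*$, then some $C^1$ function $f$ with $\nabla f(x^*)=-v$ attains its minimum over that set at $x^*$.*

(b) ([19, Section 8.8]) *A polyhedral cone with lineality space $N$ has the form $N+\sum_i\mathbb R_+d^i$, where the sum is finite, $d^i\notin N$, and each $N+\mathbb R_+d^i$ is a face.*

(c) ([18]) *The critical values of a $C^s$ map from an open subset of $\mathbb R^a$ to $\mathbb R^b$ form a null set if $s\ge\max\{1,a-b+1\}$.*

## 3 A Finite Test for the Guignard Condition

We first reduce CC-GCQ to a question about finitely many directions. We then answer this question under a nondegeneracy condition, which is finally shown to be generic.

### 3.1 Reduction to Elementary Directions

Let $x^*$ be feasible for (1). A *branch* is an index set $S\supseteq T$ with $|S|\le\kappa$. Each $(x^*,y^*)\in Z$ defines the branch $S(y^*):=\{k\mid y_k^*=0\}$, and each branch $S$ arises from $y^*=e-e_S$.

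Let $\mathcal T_S$ be the tangent cone of $X\cap\mathbb R^S$ at $x^*$, let $\mathcal K_S$ be its closed convex hull, and put

$$\mathcal L:=\{d\mid\nabla c_j(x^*)^\top d\text{ is admissible for }j\ (j\in A)\},\qquad\mathcal L_S:=\mathcal L\cap\mathbb R^S.$$

We always have $\mathcal K_S\subseteq\mathcal L_S$. By Farkas' lemma, S-stationarity means that $\nabla f(x^*)^\top d\ge0$ on $\mathcal L_{S(y^*)}$. M-stationarity means the same on $\mathcal L_T$.

The following argument extends the splitting used for affine constraints in [10, Theorem 3.3].

**Proposition 3.1** *Let $(x^*,y^*)\in Z$ and $S=S(y^*)$. Then $(x^*,y^*)$ is a local minimizer of (3) if and only if $x^*$ is a local minimizer of $f$ on $X\cap\mathbb R^S$. Moreover, the following are equivalent:*

(a) *CC-GCQ holds at $(x^*,y^*)$.*

(b) *$\mathcal K_S=\mathcal L_S$.*

(c) *$(x^*,y^*)$ is S-stationary for every $f\in C^1$ for which it is a local minimizer of (3).*

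**Proof:** Put $Y:=\{y\mid e^\top y\ge n-\kappa,\ 0\le y\le e,\ y_T=0\}$. Near $(x^*,y^*)$, the set $Z$ is contained in $(X\cap\mathbb R^S)\times Y$. It also contains $(X\cap\mathbb R^S)\times\{y^*\}$ and $\{x^*\}\times Y$. This gives the first assertion, as well as

$$\mathcal T_Z^\circ=\mathcal T_S^\circ\times\mathcal T_Y^\circ,$$

where $\mathcal T_Y$ is the tangent cone of the polyhedron $Y$ at $y^*$. Linearizing the constraints of (3) yields $\mathcal L_Z=\mathcal L_S\times\mathcal T_Y$. By Theorem 2.2, (a) is thus equivalent to $\mathcal T_S^\circ=\mathcal L_S^\circ$, which is (b).

The same theorem shows that (a) implies (c). Finally, (c) and Lemma 2.3 (a) give $\mathcal T_S^\circ\subseteq\mathcal L_S^\circ$, and hence (b). $\square$

In particular, if $x^*$ is a local minimizer of (1), then every $(x^*,y)\in Z$ is a local minimizer of (3). All necessary conditions below therefore apply to (1).

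For $d\in\mathcal L$, define

$$
\begin{aligned}
C(d)&:=\operatorname{supp}d\setminus T,\\
B(d)&:=\{j\in A\mid\nabla c_j(x^*)^\top d=0\},\\
N(d)&:=\{h\in\mathbb R^{T\cup C(d)}\mid\nabla c_j(x^*)^\top h=0\ (j\in B(d))\},\\
N_0&:=\{h\in\mathbb R^T\mid\nabla c_j(x^*)^\top h=0\ (j\in A)\}.
\end{aligned}
$$

**Definition 3.2** *A direction $d\in\mathcal L$ is* elementary *if $C(d)\ne\emptyset$, $|T|+|C(d)|\le\kappa$, and $N(d)=N_0+\mathbb Rd$.*

The space $N(d)$ depends only on $C(d)$ and $B(d)$. Up to positive multiples and elements of $N_0$, there are hence only finitely many elementary directions. They can be computed from the active gradients.

**Lemma 3.3** *Let $S$ be a branch. Every $d\in\mathcal L_S$ is the sum of an element of $\mathcal L_T$ and finitely many elementary directions in $\mathcal L_S$.*

**Proof:** Let $P$ consist of all $h\in\mathcal L_{T\cup C(d)}$ with $d_kh_k\ge0$ for $k\in C(d)$. This polyhedral cone contains $d$ and has lineality space $N_0\subseteq\mathcal L_T$. Choose generators $d^i$ as in Lemma 2.3 (b).

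The vector $d^i$ lies in the relative interior of the face $N_0+\mathbb R_+d^i$. The linear hull of this face is therefore defined by the constraints of $P$ that are tight at $d^i$. This says that $N(d^i)=N_0+\mathbb Rd^i$. Thus $d^i$ is elementary if $C(d^i)\neq\emptyset$, and it belongs to $\mathcal L_T$ otherwise. $\square$

### 3.2 Leading Forms

Partition $I\cup E$ into sets $J_a$ and $J_m$. The constraints in $J_a$ must be affine. For each $j\in J_m$ we fix a representation

$$c_j(x)=\sum_{\alpha\in\mathcal A_j}\psi_{j\alpha}(x)\,x^\alpha \tag{4}$$

with a finite nonempty set $\mathcal A_j\subseteq\mathbb N_0^n$ and $C^1$ functions $\psi_{j\alpha}$. The choice $\mathcal A_j=\{0\}$ is always possible. Other choices record how $c_j$ vanishes on coordinate subspaces.

For any disjoint index sets $T,C$, the *order* of $j\in J_m$ is

$$q_j:=\min\{|\alpha_C|\mid\alpha\in\mathcal A_j,\ \operatorname{supp}\alpha\subseteq T\cup C\},\qquad\min\emptyset:=\infty.$$

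Let $\mathcal A_j(T,C)$ be the set of minimizers. If $q_j=\infty$, then $c_j$ vanishes on $\mathbb R^{T\cup C}$. Otherwise, for $u\in\mathbb R^T$, $z\in\mathbb R^C$, and $t\in\mathbb R$, we can factor

$$c_j(u+tz)=t^{q_j}\Phi_j(u,z,t) \tag{5}$$

with $\Phi_j\in C^1$. The *leading form* of $c_j$ is

$$p_j(u,z):=\Phi_j(u,z,0)=\sum_{\alpha\in\mathcal A_j(T,C)}\psi_{j\alpha}(u)(u+z)^\alpha.$$

It is homogeneous of degree $q_j$ in $z$. If $q_j=0$, then $p_j(u,z)=c_j(u)$.

Now let $T=\operatorname{supp}x^*$ again. A constraint with $q_j\ge1$ is active at $x^*$, and (5) gives, for $h\in\mathbb R^{T\cup C}$,

$$\nabla c_j(x^*)^\top h=\begin{cases}p_j(x^*,h_C)&\text{if }q_j=1,\\0&\text{if }2\le q_j\le\infty.\end{cases} \tag{6}$$

Given $d\in\mathcal L$, we take $C=C(d)$ and $w:=d_C$, and put

$$
\begin{aligned}
H&:=\{h\in\mathbb R^{T\cup C}\mid\nabla c_j(x^*)^\top h=0\ (j\in B(d)\cap J_a)\},\\
U&:=H\cap\mathbb R^T,\qquad W:=\{h_C\mid h\in H\},\\
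R(d)&:=\{j\in B(d)\cap J_m\mid q_j<\infty,\ p_j(x^*,w)=0\}.
\end{aligned}
$$

The set $R(d)$ contains every $j\in B(d)\cap J_m$ with $q_j\le1$.

**Definition 3.4**

(a) *A direction $d\in\mathcal L$ is* nondegenerate *if the derivatives $p_j'(x^*,w)$, $j\in R(d)$, are linearly independent as functionals on $U\times W$.*

(b) *It is* blocked *if $p_j(x^*,w)$ is not admissible for some $j\in J_m$ with $2\le q_j<\infty$.*

(c) *The point $x^*$ is* nondegenerate *if all elementary directions and all $d\in\mathcal L_T$ are nondegenerate.*

These notions refer to the chosen representation, and (c) consists of finitely many rank conditions. If $J_m=\emptyset$, every feasible point is nondegenerate and no direction is blocked. The same holds at a point satisfying CC-LICQ, since all orders are then zero.

**Lemma 3.5** *Let $d\in\mathcal L$, $C=C(d)$, $w=d_C$, and $S=T\cup C$.*

(a) *If $d\in\mathcal L_T$ is nondegenerate, then $d\in\mathcal T_T$.*

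(b) *If $d$ is elementary, nondegenerate, and not blocked, then $\mathcal T_S$ meets $d+N_0$.*

(c) *If $d$ is elementary and blocked, then $d\notin\mathcal K_S$.*

(d) *If $d$ is elementary and nondegenerate, then*

$$\{z\in W\mid p_j(x^*,z)=0\text{ for all }j\in B(d)\cap J_m\text{ with }q_j=1\}=\mathbb Rw. \tag{7}$$

**Proof:** (a) Here $d\in U=H$, and each order is $0$ or $\infty$. The gradients of $c_j$, $j\in R(d)$, are independent on $U$ and annihilate $d$. The implicit function theorem gives a curve in $x^*+U$, starting at $x^*$ with velocity $d$, on which these constraints vanish. The other constraints in $B(d)$ vanish on all of $x^*+U$. Those in $A\setminus B(d)$ are inequalities with negative derivative along the curve. The curve is therefore feasible for small $t>0$.

(b) Choose a linear map $\sigma:W\to\mathbb R^T$ with $\sigma z+z\in H$ for all $z\in W$. For constraints of finite order, define

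$$F_j(u,z,t):=\Phi_j(x^*+u+t\sigma z,\,z,\,t)\qquad\text{on }U\times W\times\mathbb R.$$

Then $F_j(u,z,0)=p_j(x^*+u,z)$. By nondegeneracy and the implicit function theorem, there are $C^1$ curves $u(t)\in U$ and $z(t)\in W$ such that

$$u(0)=0,\qquad z(0)=w,\qquad F_j(u(t),z(t),t)=0\quad(j\in R(d)).$$

Put $x(t):=x^*+u(t)+t\sigma z(t)+tz(t)$. This curve lies in $x^*+H$, and $c_j(x(t))=t^{q_j}F_j(u(t),z(t),t)$ for constraints of finite order.

Let $j\in B(d)$. If $j\in J_a$, $j\in R(d)$, or $q_j=\infty$, then $c_j(x(t))=0$. Otherwise $2\le q_j<\infty$ and $p_j(x^*,w)\ne0$. Since $d$ is not blocked, we then have $j\in I$ and $p_j(x^*,w)<0$. Hence $c_j(x(t))$ is negative and of size $O(t^2)$ for small $t>0$.

In all cases $\nabla c_j(x^*)^\top x'(0)=0$, so $x'(0)\in N(d)=N_0+\mathbb Rd$. The $C$-part of $x'(0)$ is $w\neq0$, which forces $x'(0)\in d+N_0$. For $j\in A\setminus B(d)$, it follows that

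$$\nabla c_j(x^*)^\top x'(0)=\nabla c_j(x^*)^\top d<0.$$

Thus $x(t)\in X\cap\mathbb R^S$ for small $t>0$, and $x'(0)\in\mathcal T_S$.

(c) Let $j$ block $d$. Then $\Phi_j$ is not admissible for $j$ on a neighborhood of $(x^*,w,0)$. For $x\in\mathbb R^S$ with $x_C\neq0$, apply (5) with $u=x_T$, $t=\|x_C\|/\|w\|$, and $z=x_C/t$. We obtain $\varepsilon\in(0,\pi/2)$ such that the angle between $x_C$ and $w$ is at least $\varepsilon$ whenever $x$ is feasible and close to $x^*$. The same bound holds for every $h\in\mathcal T_S$ with $h_C\neq0$.

Put $\ell(h):=-\sum_{i\in B(d)}\nabla c_i(x^*)^\top h$. On $\mathcal L_S$ this equals $\sum_{i\in B(d)}|\nabla c_i(x^*)^\top h|$. The common kernel of these functionals in $\mathbb R^S$ is $N(d)$, whose projection onto $\mathbb R^C$ is $\mathbb Rw$. Hence there is $\gamma>0$ with

$$\operatorname{dist}(h_C,\mathbb Rw)\le\gamma\,\ell(h)\qquad(h\in\mathcal L_S).$$

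If $h\in\mathcal T_S$ and $w^\top h>0$, the left-hand side is at least $\|h_C\|\sin\varepsilon$. With $\mu:=\gamma\|w\|/\sin\varepsilon$, we conclude that $\mu\ell(h)-w^\top h\ge0$ on all of $\mathcal T_S$, and therefore on $\mathcal K_S$. At $h=d$, this linear functional equals $-\|w\|^2<0$.

(d) By (6), $w$ belongs to the left-hand side of (7). Let $z$ be any element of it, and choose $h\in H$ with $h_C=z$. The constraints of order zero in $B(d)\cap J_m$ have independent gradients on $U$. After adding an element of $U$ to $h$, we may assume that these gradients annihilate $h$. Now (6) gives $h\in N(d)$, so $z\in\mathbb Rw$. $\square$

### 3.3 Genericity of Nondegeneracy

We leave the constraints in $J_a$ unchanged and replace those in $J_m$ by

$$c_j^\theta(x):=\sum_{\alpha\in\mathcal A_j}\big(\psi_{j\alpha}(x)+\theta_{j\alpha}\big)x^\alpha. \tag{8}$$

This perturbation preserves all orders.

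**Theorem 3.6** *Let all $\psi_{j\alpha}$ be of class $C^\kappa$. Then, for Lebesgue-almost every $\theta$, every feasible point of the perturbed problem (1) is nondegenerate.*

**Proof:** Fix disjoint sets $T,C$ with $|T|+|C|\le\kappa$, a set $B\subseteq J_a$, and a nonempty set $R\subseteq J_m$ of constraints of finite order. Define $H,U,W$ as above, with $B$ in place of $B(d)\cap J_a$, and let

$$M:=\{(u,z)\in\mathbb R^T\times W\mid c_j(u)=0\ (j\in B),\ \operatorname{supp}(u+z)=T\cup C\}.$$

The set $M$ does not depend on $\theta$. If it is nonempty, it is open in an affine space parallel to $U\times W$, of dimension at most $\kappa$.

Call $\theta$ exceptional if the forms $p_j^\theta$, $j\in R$, have a common zero in $M$ at which their derivatives along $M$ are dependent. The exceptional set is the projection of a $\sigma$-compact set, so it is measurable.

Select $\alpha_j\in\mathcal A_j(T,C)$ for each $j\in R$, and fix all parameters except the $\theta_{j\alpha_j}$. The selected monomials have no zero on $M$, so

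$$p_j^\theta(u,z)=(u+z)^{\alpha_j}\big(\theta_{j\alpha_j}-\rho_j(u,z)\big)$$

with a fixed $C^\kappa$ map $\rho=(\rho_j)_{j\in R}$ on $M$. If $\theta$ is exceptional, then $(\theta_{j\alpha_j})_{j\in R}$ is a critical value of $\rho$. Lemma 2.3 (c) and Fubini's theorem show that the exceptional set is null.

There are finitely many choices of $(T,C,B,R)$. Suppose that $\theta$ is exceptional for none of them. For a feasible $x^*$ and a direction $d$ occurring in Definition 3.4 (c), take $T=\operatorname{supp}x^*$, $C=C(d)$, $B=B(d)\cap J_a$, and $R=R(d)$. Then $(x^*,d_C)\in M$, so $d$ is nondegenerate. $\square$

## 4 Stationarity Conditions

We now state the main result. It applies to an individual problem with $C^1$ data. Afterwards we turn to whole families of constraints.

**Theorem 4.1** *Let $x^*$ be a nondegenerate feasible point of (1). The following are equivalent:*

(a) *For every $f\in C^1$, every local minimizer of (3) of the form $(x^*,y)$ is S-stationary.*

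(b) *CC-GCQ holds at every $(x^*,y)\in Z$.*

(c) *No elementary direction at $x^*$ is blocked.*

*Whether or not these conditions hold, every local minimizer $(x^*,y^*)$ of (3) is M-stationary. It is S-stationary if and only if $\nabla f(x^*)^\top d\ge0$ for all blocked elementary directions $d\in\mathcal L_{S(y^*)}$.*

**Proof:** Let $S$ be a branch. Lemma 3.5 (a) gives $N_0\subseteq\mathcal L_T\subseteq\mathcal K_S$. By Lemma 3.5 (b), the convex cone $\mathcal K_S$ then contains each elementary direction in $\mathcal L_S$ that is not blocked. Lemma 3.3 yields

$$\mathcal L_S=\mathcal K_S+\operatorname{cone}\{d\in\mathcal L_S\mid d\text{ elementary and blocked}\}, \tag{9}$$

where cone denotes the convex conic hull and $\operatorname{cone}\emptyset=\{0\}$.

Statements (a) and (b) are equivalent by Proposition 3.1, and (c) implies (b) by (9). If an elementary direction $d$ is blocked, Lemma 3.5 (c) gives $\mathcal K_S\ne\mathcal L_S$ for the branch $S=T\cup C(d)$. Then (b) fails at $y=e-e_S$.

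At a local minimizer $(x^*,y^*)$, we have $\nabla f(x^*)^\top d\ge0$ on $\mathcal K_{S(y^*)}\supseteq\mathcal L_T$. This proves M-stationarity, and the last assertion follows from (9). $\square$

**Remark 4.2** The proof treats each direction separately. Hence CC-GCQ holds at $(x^*,y^*)$ whenever $\mathcal K_T=\mathcal L_T$ and each elementary $d\in\mathcal L_{S(y^*)}$ either lies in $\mathcal K_{T\cup C(d)}$ or is nondegenerate and not blocked. CC-CPLD implies this condition by Theorem 2.2 and Proposition 3.1. Example 5.2 shows that the converse is false.

The next result extends the statement for affine constraints in [3, Corollary 4.3], which is the case $J_m=\emptyset$.

**Corollary 4.3** *Let the constraints in $J_a$ be arbitrary affine ones, and let the others be given by (8) with $\psi_{j\alpha}\in C^\kappa$. For almost every $\theta$, all local minimizers of (3), for all $f\in C^1$, are M-stationary. For almost every $\theta$, they are all S-stationary if one of the following conditions holds:*

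(a) *For each $j\in J_m$ and $\alpha\in\mathcal A_j$, some $\beta\in\mathcal A_j$ satisfies $|\beta|\le1$ and $\beta\le\alpha$.*

(b) *The variables are partitioned into blocks, and each constraint in $J_a$ involves only one block. For each $j\in J_m$, either $0\in\mathcal A_j$ or*

$$\mathcal A_j=\{e_{k_1}+\dots+e_{k_s}\mid k_1\in K_1,\dots,k_s\in K_s\},$$

*where $K_1,\dots,K_s$ are subsets of distinct blocks and may depend on $j$.*

**Proof:** By Theorems 3.6 and 4.1, it suffices to show that a nondegenerate elementary direction cannot be blocked. Under (a), every finite order is at most one, so this is immediate.

Assume (b). If $q_j=1$, exactly one of the sets $K_i$ misses $T$, and $p_j(x^*,\cdot)$ involves only variables from that set. Moreover, $W$ is a direct sum of subspaces belonging to single blocks. The same is therefore true of the left-hand side of (7). Since this space is $\mathbb Rw$, the set $C$ lies in one block. Again every finite order is at most one. $\square$

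For instance, a $C^{\kappa+1}$ function that vanishes on $\{x\mid x_K=0\}$ equals $\sum_{k\in K}\psi_k(x)x_k$ with $\psi_k\in C^\kappa$, by Taylor's formula. Part (a) then applies after adding a generic linear form in $x_K$.

We next determine exactly which polynomial families behave in this way. Let $J_a=\emptyset$ and

$$c_j^\theta(x)=\sum_{\alpha\in\mathcal A_j}\theta_{j\alpha}x^\alpha\qquad(j\in I\cup E). \tag{10}$$

**Definition 4.4** *A pair of disjoint index sets $(T,C)$ with $|T|+|C|\le\kappa$ is an* obstruction *if the following conditions hold:*

(a) *Some constraint has order $2\le q_j<\infty$.*

(b) *There are a set $R$ of constraints with*

$$\{j\in E\mid q_j\le1\}\subseteq R\subseteq\{j\in I\cup E\mid q_j\le1\}$$

*and exponents $\alpha_j,\beta_j\in\mathcal A_j(T,C)$, $j\in R$, such that the vectors $\alpha_j-\beta_j$ are linearly independent and their $C$-parts span $\{z\in\mathbb R^C\mid e^\top z=0\}$.*

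The spanning condition has a graph interpretation. For $j\in R$ of order one, the $C$-parts of $\alpha_j$ and $\beta_j$ are unit vectors $e_k$ and $e_l$. Draw the edge $kl$. The condition says that the resulting graph on $C$ is connected.

Obstructions depend on the exponents only. Since $|R|\le\kappa$, their existence can be checked by enumeration in polynomial time for fixed $\kappa$. As an example, the equation $\theta_1x_1x_2=0$ has no obstruction. Adding $\theta_2x_1+\theta_3x_2=0$ creates the obstruction $(\emptyset,\{1,2\})$ when $\kappa\ge2$.

**Theorem 4.5** *Consider the constraints (10).*

(a) *If there is no obstruction, then for almost every $\theta$, CC-GCQ holds at every feasible point of (3). For these $\theta$, all local minimizers of (3), for all $f\in C^1$, are S-stationary.*

(b) *If there is an obstruction, then for every $\theta$ in some nonempty open set there is a linear $f$ for which (3) has a local minimizer that is not S-stationary.*

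**Proof:** (a) By Theorems 3.6 and 4.1, it is enough to derive an obstruction from a blocked, nondegenerate, elementary direction $d$ at a feasible point $x^*$. Take $T=\operatorname{supp}x^*$, $C=C(d)$, $w=d_C$, and $R:=\{j\in B(d)\mid q_j\le1\}$. Definition 4.4 (a) holds because $d$ is blocked. The set $R\subseteq R(d)$ contains all equations of order at most one.

Put $\bar x:=x^*+w$, and let $G$ be the matrix with columns indexed by $T\cup C$ and rows

$$G_j:=\sum_{\alpha\in\mathcal A_j(T,C)}\theta_{j\alpha}\bar x^\alpha\,\alpha^\top\qquad(j\in R).$$

Its entries are $\bar x_k\,\partial_kp_j(x^*,w)$ with $\bar x_k\ne0$. Nondegeneracy therefore shows that $G$ has full row rank. By (7), the columns indexed by $C$ have rank $|C|-1$. Extending a basis of these columns, we find a nonzero $|R|\times|R|$ minor that uses $|C|-1$ columns from $C$.

The coefficients $\theta_{j\alpha}\bar x^\alpha$ in $G_j$ sum to $p_j(x^*,w)=0$. Thus $G_j$ is a linear combination of differences of elements of $\mathcal A_j(T,C)$. By multilinearity of the determinant, we can replace each row by a single difference $\alpha_j-\beta_j$ and keep the minor nonzero. (This step is standard in the study of generic solvability, cf. [4].)

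The selected differences are independent, and their $C$-parts have rank at least $|C|-1$. These parts are orthogonal to $e$, because $|(\alpha_j)_C|=|(\beta_j)_C|=q_j$. Hence $(T,C)$ is an obstruction.

(b) Fix an obstruction and the data from Definition 4.4. We define $\bar\theta$ as follows.

- For $j\in R$, give $\alpha_j$ the coefficient $1$ and $\beta_j$ the coefficient $-1$.
- For $j\notin R$ with $q_j\le1$, give one element of $\mathcal A_j(T,C)$ the coefficient $-1$. These constraints are inequalities.
- For $2\le q_j<\infty$, give one element of $\mathcal A_j(T,C)$ the coefficient $1$.

All other coefficients are zero. At $(e_T,e_C)$, the forms $p_j^{\bar\theta}$, $j\in R$, vanish and have the independent gradients $\alpha_j-\beta_j$. For each $\theta$ near $\bar\theta$, the implicit function theorem gives a common zero $(x^*,w)$ of $p_j=p_j^\theta$, $j\in R$, close to $(e_T,e_C)$. By continuity, we may assume the following:

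(i) $\operatorname{supp}x^*=T$, $\operatorname{supp}w=C$, and the gradients of $p_j$, $j\in R$, are independent at $(x^*,w)$.

(ii) $p_j(x^*,w)<0$ if $j\notin R$ and $q_j\le1$, whereas $p_j(x^*,w)>0$ if $2\le q_j<\infty$.

(iii) The linear forms $p_j(x^*,\cdot)$ with $j\in R$ and $q_j=1$ have rank at least $|C|-1$. Their common kernel is thus $\mathbb Rw$.

The point $x^*$ is feasible, and its active constraints of order zero are those in $R$. By (i), there is $\delta\in\mathbb R^T$ such that their gradients annihilate $d:=\delta+w$. With $S:=T\cup C$, formula (6) and (ii) show that $d\in\mathcal L_S$.

It remains to construct the objective. Put

$$
\begin{aligned}
\Omega&:=\{z\in\mathbb R^C\mid\|z\|=1,\ p_j(x^*,z)\text{ is admissible for }j\text{ whenever }1\le q_j<\infty\},\\
\ell(z)&:=-\sum_{j\in R,\ q_j=1}p_j(x^*,z).
\end{aligned}
$$

The linear form $\ell$ is nonnegative on $\Omega$, and by (iii) its zeros in $\Omega$ lie on $\mathbb Rw$. By (ii), $w/\|w\|\notin\Omega$. Hence $\ell$ is positive on the compact set $\{z\in\Omega\mid w^\top z\ge0\}$. For large $\mu>0$, the linear function

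$$f(x):=\mu\,\ell(x_C)-w^\top x$$

is therefore positive on $\Omega$.

Suppose that $x^\nu\in X\cap\mathbb R^S$ converges to $x^*$ with $f(x^\nu)<f(x^*)=0$. Then $x_C^\nu\ne0$. By (5), each accumulation point $z$ of $x_C^\nu/\|x_C^\nu\|$ lies in $\Omega$. But $f(z)\le0$, a contradiction. By Proposition 3.1, $(x^*,e-e_S)$ is a local minimizer of (3). It is not S-stationary, since $\nabla f(x^*)^\top d=-\|w\|^2<0$. $\square$

## 5 Orthogonality Constraints and Comparison with Known Conditions

This section applies Theorem 4.5 to a system with fixed coefficients, which also separates our results from those discussed in the introduction.

Let the variable be a matrix $V=(v_1,\dots,v_r)\in\mathbb R^{m\times r}$, so that $n=mr$, and let $X$ be defined by

$$v_a^\top v_a=1\quad(1\le a\le r),\qquad v_a^\top v_b=0\quad(1\le a<b\le r). \tag{11}$$

These are the constraints of sparse principal component analysis with orthogonal loadings. Intersections of this set with coordinate subspaces are studied from an algorithmic viewpoint in [5].

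**Theorem 5.1** *Consider (3) with the constraints (11).*

(a) *If $r\le3$, then CC-GCQ holds at every feasible point, for all $m$ and $\kappa$. Every local minimizer is thus S-stationary.*

(b) *If $r\ge4$, $m\ge r+1$, and $r+9\le\kappa<mr$, then some linear objective has a local minimizer that is not S-stationary.*

**Proof:** (a) We first drop the normalization and consider the weighted equations

$$\sum_{k=1}^m\theta_k^{ab}V_{ka}V_{kb}=0\qquad(a<b).$$

Suppose that $(T,C)$ is an obstruction. After relabeling, equation $(1,2)$ has order two. Then $(k,1),(k,2)\in C$ for some row $k$, and no row $l$ has both $(l,1)$ and $(l,2)$ in $T$.

The connected graph on $C$ has at most two edges. One comes from equation $(1,3)$ and has no endpoint in column 2. The other comes from equation $(2,3)$ and has no endpoint in column 1. So $r=3$, and the path from $(k,1)$ to $(k,2)$ uses both edges and passes through some $(l,3)\in C$. The monomials $V_{l1}V_{l3}$ and $V_{l2}V_{l3}$ then both have degree one in the $C$-variables and are supported in $T\cup C$. This forces $(l,1),(l,2)\in T$, a contradiction.

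By Theorem 4.5 (a), there is a positive weight vector $\theta$ for which $\mathcal K_S=\mathcal L_S$ at all feasible points and for all branches. Since $r\le3$, we can choose $s_{ka}>0$ with $s_{ka}s_{kb}=\theta_k^{ab}$. For $r=3$, take $s_{k1}=(\theta_k^{12}\theta_k^{13}/\theta_k^{23})^{1/2}$, and similarly for the other columns.

The scaling $V_{ka}\mapsto s_{ka}V_{ka}$ preserves supports and maps tangent and linearization cones onto their counterparts. The equality $\mathcal K_S=\mathcal L_S$ therefore holds for the unweighted set $X':=\{V\mid v_a^\top v_b=0\ (a<b)\}$.

Now let $V^*\in X$, let $S$ be a branch, and let $\pi$ normalize each column. Near $V^*$, the map $\pi$ is smooth and sends $X'\cap\mathbb R^S$ into $X\cap\mathbb R^S$. Since $\pi(V^*)=V^*$, its derivative at $V^*$ maps the cone $\mathcal K_S$ of $X'$ into that of $X$. Every $D$ in the cone $\mathcal L_S$ of $X$ is fixed by this derivative and lies in the cone $\mathcal L_S=\mathcal K_S$ of $X'$. Hence $\mathcal K_S=\mathcal L_S$ for $X$, and Proposition 3.1 applies.

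(b) For $r=4$ and $m=5$, take

$$V^*=\begin{pmatrix}1/\sqrt2&0&0&1/2\\1/\sqrt2&0&0&-1/2\\0&1/\sqrt2&0&1/2\\0&1/\sqrt2&0&-1/2\\0&0&1&0\end{pmatrix},\qquad C=\{(5,1),(5,2),(1,3),(3,3)\}.$$

The branch $S=T\cup C$ has 13 elements. On $\mathbb R^S$, four of the equations (11) read

$$
\begin{aligned}
V_{51}V_{52}&=0,&V_{11}V_{13}+V_{51}V_{53}&=0,\\
V_{32}V_{33}+V_{52}V_{53}&=0,&V_{13}V_{14}+V_{33}V_{34}&=0.
\end{aligned}
$$

Near $V^*$, the last three show that the entries indexed by $C$ are either all zero or all nonzero. The first excludes the latter case. Thus $(V^*,e-e_S)$ is a local minimizer of (3) for $f(V)=V_{51}$.

The matrix $D$ with $D_{51}=-1$, $D_{52}=1$, $D_{13}=\sqrt2$, $D_{33}=-\sqrt2$, and zeros elsewhere belongs to $\mathcal L_S$. Since $f(D)<0$, S-stationarity fails.

For larger $r$ and $m$, append a diagonal identity block of size $r-4$ and then zero rows. The same argument applies with $|S|=r+9$. $\square$

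**Example 5.2** Let $m=3$, $r=2$, $\kappa=4$, and $V^*=(e_1,e_2)$, and represent (11) by its monomials. The cone $\mathcal L$ is given by $D_{11}=D_{22}=D_{12}+D_{21}=0$. With matrix units $E_{ka}$, the elementary directions are the positive multiples of

$$\pm E_{31},\qquad\pm E_{32},\qquad\pm(E_{12}-E_{21}).$$

The two normalization constraints have order zero and independent gradients on $\mathbb R^T$. The constraint $v_1^\top v_2=0$ has order $\infty$ for $C=\emptyset$ and for the first two pairs of directions. For the last pair it has order one, and its leading form has a nonzero derivative in $z$. Hence $V^*$ is nondegenerate and passes the test in Theorem 4.1.

Now take $S=T\cup\{(3,1),(3,2)\}$ and $D=E_{31}+E_{32}\in\mathcal L_S$. Every feasible point of (1) has a zero entry in $S$. For $0<t\le1$, the 4-sparse matrix $V^*+tD$ thus has distance at least $t$ from the feasible set, although it violates (11) only by $O(t^2)$.

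Consequently, CC-ACQ fails at $(V^*,e-e_S)$ and the local error bound fails at $V^*$. Both failures persist, with rescaled columns of $V^*$, under all small changes of the nonzero coefficients in (11). $\Diamond$

**Remark 5.3** (a) CC-CPLD implies CC-ACQ [3], and the relaxed CPLD of [21] implies the error bound. Both therefore fail in Example 5.2. Pseudonormality in the sense of [14] fails as well, since the gradient of $v_1^\top v_2$ at $V^*$ vanishes on $S$ while this function is positive at $V^*+tD$.

(b) CC-LICQ is generic under unrestricted perturbations [11]. Example 5.2 shows that even CC-ACQ need not be generic once the monomials are prescribed. For such polynomial families, M-stationarity is generically necessary in (3), and S-stationarity is generically necessary exactly when there is no obstruction.

## 6 Final Remarks

At nondegenerate points, we have replaced the Guignard assumption of [3], imposed for all $y$, by an equivalent finite test. For polynomial constraints with free coefficients, its generic validity is decided by the exponents alone.

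Two restrictions remain. First, for a single $y$, the absence of blocked elementary directions in $\mathcal L_{S(y)}$ is sufficient but not necessary. For $x_1^2-x_2^2=0$ in $\mathbb R^3$ with $\kappa=2$, CC-GCQ holds at $(0,e_3)$ although $e_1$ is blocked. Second, our positive results cover local minimizers of both (1) and (3), whereas the counterexamples are only asserted to be local minimizers of (3). A characterization by exponents for (1) itself would have to combine tangent directions from different branches, and we leave it open.
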